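# FACTORING CONTRACTIONS ON BOUNDED SETS INTO METRIC PROJECTIONS OF A LARGER SPACE, WITH APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for generalized split feasibility problems replace metric projections by firmly nonexpansive mappings. We study how much this adds to what can be built by composition. We first prove that every $q$-contraction from a bounded subset of a Hilbert space $H$ into $H$ is the restriction of a product of $N\ge3$ metric projections of $H\oplus H\oplus\mathbb R$, provided $q<\cos^N(\pi/N)$. This threshold cannot be raised, even with firmly nonexpansive factors. Next, every nonexpansive mapping from a bounded subset of $\mathbb R^d$ into $\mathbb R^d$ is a uniform limit of products of projections onto half-spaces of $\mathbb R^{2d+1}$. For $d\ge2$, the dimension $2d+1$ is optimal in both results, while firmly nonexpansive factors need exactly $2d$. As applications, we factor the regularized algorithm of Yu, Lin and Chuang into projections, and we realize contractions on bounded sets as limit mappings of the CQ algorithm. We also show that, for $d\ge2$, the least width at which ReLU networks with weights of spectral norm at most one approximate all nonexpansive mappings of $\mathbb R^d$ on bounded sets is $2d+1$.

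2020 *Mathematics Subject Classification.* 47H09, 47J25, 52C25, 41A65.

*Key words and phrases.* Metric projection, firmly nonexpansive mapping, factorization, split feasibility problem, rigidity, Lipschitz network.

## 1. Introduction

Let $K$ be a nonempty subset of a real Hilbert space $H$. A mapping $T$ from $K$ into a Hilbert space is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ on $K$. It is a *$q$-contraction*, or simply a contraction, if $\|Tx-Ty\|\le q\|x-y\|$ with $0\le q<1$. A mapping $T:K\to H$ is *firmly nonexpansive* if

$$\|Tx-Ty\|^2+\|(I-T)x-(I-T)y\|^2\le\|x-y\|^2\qquad(x,y\in K).\tag{1.1}$$

Examples are the metric projection $P_C$ onto a nonempty closed convex set $C$ and the resolvent $J^B_r=(I+rB)^{-1}$ of a maximal monotone operator $B$. A *product* always means a finite composition.

Let $A:H_1\to H_2$ be a bounded linear operator, and let $C\subset H_1$ and $Q\subset H_2$ be closed and convex. Censor and Elfving [7] introduced the split feasibility problem:

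(**SFP**) Find $\bar x\in C$ with $A\bar x\in Q$.

The case $Q=\{b\}$ is the convexly constrained linear inverse problem (**CLIP**); see Eicke [9]. In 2002, Byrne [6] proposed the CQ algorithm

$$x_{n+1}=P_C\big(x_n-\rho A^*(I-P_Q)Ax_n\big).\tag{1.2}$$

In 2014, Yu, Lin and Chuang [14] organized several extensions of (**SFP**) into a hierarchy. Near its bottom is

($\mathbf{GSFP_{CQ}}$) Find $\bar x\in C_1\cap C_2$ with $A\bar x\in Q$.

At its top, all three projections are replaced by firmly nonexpansive mappings:

($\mathbf{GSFP_{FF}}$) Find $\bar x\in Fix(J^B_\rho)\cap Fix(J^G_r)$ with $A\bar x\in Fix(F_1)$.

Here $B,G$ are maximal monotone on $H_1$, and $F_1:H_2\to H_2$ is firmly nonexpansive.

**Theorem 1.1** ([14, Theorem 3.3 and Lemmas 2.2, 2.3]). *Let $r>0$, $0<\rho<2/(\|A\|^2+2)$ and $\beta_n\in(0,1)$. Then*

$$\Gamma_n=J^B_\rho\big((1-\rho\beta_n)I-\rho A^*(I-F_1)A\big)J^G_r$$

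*is a $(1-\rho\beta_n)$-contraction. If* ($\mathbf{GSFP_{FF}}$) *is solvable, $\beta_n\to0$ and $\sum\beta_n=\infty$, then $x_{n+1}=\Gamma_nx_n$ converges strongly to a solution.*

How much more can be built at the top of this hierarchy than at the bottom? In a fixed space the difference is large. On the real line, for instance, a product of projections is again a projection. However, auxiliary variables are routinely added to feasibility problems. Motivated by Theorem 1.1, we therefore consider the following factorization problem:

(**FP**) Given a contraction $T:K\to H$, find a Hilbert space $E\supset H$, as small as possible, and closed convex sets $C_1,\dots,C_N\subset E$, as few as possible, such that $T=P_{C_N}\cdots P_{C_1}$ on $K$.

For linear contractions and projections onto subspaces, Oikhberg [13] characterized the products and estimated the number of factors. The device of turning a vector by many small projections is classical, and it also underlies Hundal's example [11]. For nonlinear mappings, a related result comes from distance geometry.

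**Theorem 1.2** ([1, 5]; [4, 8]). *Let $K\subset\mathbb R^d$ be finite and let $T:K\to\mathbb R^d$ be nonexpansive. The points of $K$ can be moved continuously to their images inside $\mathbb R^{2d}$ so that no mutual distance ever increases. For $d\ge2$, the space $\mathbb R^{2d-1}$ does not always suffice.*

The closest recent work concerns Lipschitz networks. Murari, Furuya and Schönlieb [12] obtain universal approximation of vector-valued nonexpansive mappings by representing an interpolant through a reflected proximal map in a lifted space. They ask whether compositions of simpler reflected proximal maps can give smaller networks. They also describe a construction of Goujon, which approximately interpolates finite nonexpansive data by compositions of proximal maps in a lifted space [12, Section 5.3.3]. We know that construction only from their account. These factorizations use proximal maps and their reflections, which form a much larger class than metric projections.

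In this paper, we prove the following results.

1. If $K$ is bounded, $N\ge3$ and $q<\cos^N(\pi/N)$, then (**FP**) is solvable for every $q$-contraction with $N$ sets in $H\oplus H\oplus\mathbb R$. The threshold cannot be raised, even with firmly nonexpansive factors in an arbitrary larger space (Theorem 3.1).
2. For contractions on finite subsets of $\mathbb R^d$, half-spaces of $\mathbb R^{2d+1}$ suffice. Hence products of their projections approximate every nonexpansive mapping of $\mathbb R^d$ on bounded sets (Theorem 3.2 and Corollary 3.3).
3. For $d\ge2$, the least dimension that works for all contractions on bounded subsets of $\mathbb R^d$ is $2d+1$ for metric projections and $2d$ for firmly nonexpansive mappings. The same values hold for approximation (Theorems 3.4 and 3.5).

In this sense, passing from projections to firmly nonexpansive mappings saves exactly one dimension when $d\ge2$. The value $2d$ is a discrete form of Theorem 1.2. To our knowledge, the factorizations into metric projections and the optimal value $2d+1$ are new. Section 4 applies them to split feasibility algorithms and to Lipschitz networks.

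## 2. Preliminaries

All Hilbert spaces are real and nonzero, direct sums are orthogonal, and half-spaces are closed. We identify $H$ with the first summand of $H\oplus H\oplus\mathbb R$, and $\mathbb R^d$ with the first $d$ coordinates of $\mathbb R^D$. For $\theta\in\mathbb R$, let

$$E_\theta=\{(u\cos\theta,\,u\sin\theta,\,0):u\in H\},$$

and call $u$ the *parameter* of such a point. The projection of $(u',u'',t)$ onto $E_\theta$ has parameter

$$u'\cos\theta+u''\sin\theta.\tag{2.1}$$

In particular, projecting from $E_\theta$ onto $E_{\theta'}$ multiplies the parameter by $\cos(\theta-\theta')$.

**Lemma 2.1** (see [3]). *Let $C$ be a nonempty closed convex subset of a Hilbert space. Then $z'=P_Cz$ if and only if $z'\in C$ and $\langle z-z',y-z'\rangle\le0$ for all $y\in C$. If $C$ is the closed convex hull of a set, it suffices to check the inequality on that set.*

**Lemma 2.2** (Kirszbraun–Valentine; see [3]). *A nonexpansive, respectively firmly nonexpansive, mapping from a subset of $H$ into $H$ has an extension to $H$ with the same property.*

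The next lemma places the graph of a contraction on a quadric by adding one coordinate.

**Lemma 2.3.** *Let $K\subset H_1$ be bounded and let $S:K\to H_2$ be a contraction. There is $h:K\to\mathbb R$ such that $\hat Sx=(Sx,h(x))$ satisfies*

$$\langle\hat Sx,\hat Sy-\hat Sx\rangle-\langle x,y-x\rangle>0\qquad(x,y\in K,\ x\ne y).\tag{2.2}$$

*Proof.* Let $q<1$ be a contraction constant of $S$, and let $R$ bound $\|x\|$ and $\|Sx\|$ on $K$. Choose $L>0$ with $q^2+4R^2/L^2<1$, and put

$$h(x)=\big(L^2+R^2+\|x\|^2-\|Sx\|^2\big)^{1/2}.$$

Since $h\ge L$ and $h^2$ is $4R$-Lipschitzian, $h$ is $(2R/L)$-Lipschitzian. Hence $\hat S$ is a contraction. Moreover, $\|\hat Sx\|^2-\|x\|^2$ is constant. By the identity $2\langle u,v-u\rangle=\|v\|^2-\|u\|^2-\|v-u\|^2$, the left side of (2.2) equals

$$\tfrac12\big(\|x-y\|^2-\|\hat Sx-\hat Sy\|^2\big)>0.\qquad\square$$

**Lemma 2.4.** *Let $Z_1,\dots,Z_r$ be $C^1$ curves in a Hilbert space, defined on $[a,b]$, such that*

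$$\langle Z_i'(t),Z_j(t)-Z_i(t)\rangle>0\qquad(i\ne j,\ a\le t\le b).$$

*Then some product $W$ of projections onto half-spaces satisfies $WZ_i(a)=Z_i(b)$ for all $i$.*

*Proof.* By compactness and uniform continuity, $[a,b]$ can be divided into finitely many intervals $[s,s']$ such that

$$\langle Z_i'(t),Z_j(t')-Z_i(s')\rangle>0\qquad(i\ne j,\ t,t'\in[s,s']).$$

It suffices to treat one such interval. Put

$$D_i=\{z:\langle Z_i(s')-Z_i(s),\,z-Z_i(s')\rangle\ge0\}.$$

Integration in $t$ shows that $D_i$ contains $Z_j(s)$ and $Z_j(s')$ for every $j\ne i$. Also $P_{D_i}Z_i(s)=Z_i(s')$. Thus $P_{D_r}\cdots P_{D_1}$ moves the points to their new positions one at a time. If $Z_i(s')=Z_i(s)$, the $i$th factor is omitted. $\square$

We now construct the configuration used for the lower bounds. Let $d\ge2$, and let $v_0,\dots,v_d\in\mathbb R^d$ be the vertices of a regular simplex, with

$$\|v_i\|=1,\qquad\langle v_i,v_k\rangle=-1/d\quad(i\ne k),\qquad\textstyle\sum_iv_i=0.$$

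For $M>1$, define a finite subset of $\mathbb R^d\oplus\mathbb R^d$ by

$$\mathcal G=\big\{(sv_k,-tv_i):\ k\ne i,\ (s,t)\in\{(1,0),(1,1),(M,1),(M,M)\}\big\}.$$

For $g=(p,u)$ and $g'=(p',u')$, put $\omega(g,g')=\langle p-p',u-u'\rangle$. If $g=(sv_k,-tv_i)$ and $g'=(s'v_l,-t'v_j)$ belong to $\mathcal G$, then

$$\omega(g,g')=\frac{st+s't'}d+st'\langle v_k,v_j\rangle+s't\langle v_l,v_i\rangle\ge\frac{(s-s')(t-t')}d\ge0.\tag{2.3}$$

Call the pair $\{g,g'\}$ *tight* if $\omega(g,g')=0$. We single out three points of $\mathcal G$:

$$a=(v_0,0),\qquad o=(v_1,0),\qquad b=(v_1,-v_0).$$

The pairs $\{a,o\}$ and $\{o,b\}$ are tight, while $\omega(a,b)=1+1/d$.

The points $(v_k,-v_i)$, $k\ne i$, have centroid $0$. Since there are at least three indices, their differences include all $(v_k-v_l,0)$ and all $(0,v_i-v_j)$. So $0$ is interior to their convex hull in $\mathbb R^{2d}$. We fix $M$ so large that

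$$a,b\in\operatorname{int}\operatorname{conv}\mathcal G.\tag{2.4}$$

The first two layers of $\mathcal G$, and the first two steps of the next proof, are those of the simplex with flaps in [4, 8]. The two outer layers are added to obtain (2.4) without losing rigidity.

**Lemma 2.5.** *Let $Y:\mathcal G\to\mathbb R^D$ satisfy $\|Y(g)-Y(g')\|=\|g-g'\|$ for every tight pair. Then there are $y\in\mathbb R^D$, linear isometries $U,V:\mathbb R^d\to\mathbb R^D$ and $\kappa\in\mathbb R$ such that*

$$Y(p,u)=y+Up+Vu\quad\text{on }\mathcal G,\qquad U^*V=\kappa I.$$

*Proof.* In each of the following subsets of $\mathcal G$, every pair is tight:

- (F1) the points with a given second component;
- (F2) the points with a given first component;
- (F3) the points $(sv_k,-tv_i)$, $k\ne i$, with $s$ and $i$ given;
- (F4) the points $(sv_k,-tv_i)$, $k\ne i$, with $t$ and $k$ given.

On each such subset $Y$ is an isometry. It therefore preserves affine relations and inner products of differences there.

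*Step 1.* By (F1), $Y(v_k,0)=y+Uv_k$ for some $y$ and some linear isometry $U$. We may assume that $y=0$.

*Step 2.* By (F3) with $s=1$, the vector $w_i=Y(v_k,0)-Y(v_k,-v_i)$ does not depend on $k\ne i$, and it is orthogonal to $U(v_k-v_l)$ for $k,l\ne i$. The differences $v_k-v_l$ span $v_i^\perp$, so $U^*w_i=\kappa_iv_i$ for some $\kappa_i$.

Given $i,j$, choose $k\notin\{i,j\}$. By (F2) with first component $v_k$, we have $\langle w_i,w_j\rangle=\langle v_i,v_j\rangle$. Hence $w_i=Vv_i$ for a linear isometry $V$. Then $\sum\kappa_iv_i=U^*V\sum v_i=0$, so all $\kappa_i$ have a common value $\kappa$. Thus $U^*V=\kappa I$ and $Y(v_k,-v_i)=Uv_k-Vv_i$.

*Step 3.* Put $e_{ki}=Y(Mv_k,-v_i)-(MUv_k-Vv_i)$. By (F1),

$$Y(Mv_k,-v_i)-Y(Mv_l,-v_i)=M\big(Y(v_k,-v_i)-Y(v_l,-v_i)\big),$$

so $e_{ki}=e_{li}$ for $k,l\ne i$. By (F4) with $t=1$,

$$Y(Mv_k,-v_i)-Y(Mv_k,-v_j)=Y(v_k,-v_i)-Y(v_k,-v_j),$$

so $e_{ki}=e_{kj}$ for $i,j\ne k$. Since there are at least three indices, all $e_{ki}$ equal one vector $e$. The tight pair $\{(Mv_k,-v_i),(v_k,-v_i)\}$ gives $\|(M-1)Uv_k+e\|=M-1$, that is,

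$$2(M-1)\langle Uv_k,e\rangle+\|e\|^2=0.$$

Summation over $k$ gives $e=0$.

*Step 4.* Put $e'_{ki}=Y(Mv_k,-Mv_i)-M(Uv_k-Vv_i)$. As in Step 3, (F2) with first component $Mv_k$ gives $e'_{ki}=e'_{kj}$, and (F3) with $s=M$ gives $e'_{ki}=e'_{li}$. The common value $e'$ satisfies $\|e'-(M-1)Vv_i\|=M-1$ for every $i$. Squaring and summing over $i$ gives $e'=0$. $\square$

## 3. Main results

We begin with the exact factorization.

**Theorem 3.1.** *Let $H$ be a Hilbert space and let $N\ge3$.*

(i) *Let $K\subset H$ be bounded, and let $T:K\to H$ be a $q$-contraction with $q<\cos^N(\pi/N)$. Then there are nonempty closed convex sets $C_1,\dots,C_N\subset H\oplus H\oplus\mathbb R$ such that*

$$P_{C_N}\cdots P_{C_1}(x,0,0)=(Tx,0,0)\qquad(x\in K).$$

*The sets $C_k$ with $k>\lfloor(N-1)/2\rfloor$ are linear subspaces independent of $T$.*

(ii) *Let $q>\cos^N(\pi/N)$ and $0\ne x\in H$. No product of $N$ firmly nonexpansive mappings of a Hilbert space containing $H$ agrees with $-qI$ on $\{0,x\}$.*

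*Proof.* (i) Put $\delta=\pi/N$, $c=\cos\delta$ and $m=\lfloor(N-1)/2\rfloor$. Then $0<m\delta<\pi/2\le(m+1)\delta<\pi$. Therefore

$$\alpha=-\cos m\delta\,\cos(m+1)\delta\ge0,\qquad\beta=\sin m\delta\,\sin(m+1)\delta=\alpha+c.$$

Define $S=(c^{1-N}T-\alpha I)/\beta$ on $K$. Its Lipschitz constant is at most $(c^{1-N}q+\alpha)/\beta<1$. Let $\hat S$ be given by Lemma 2.3. For $0\le k\le m$, put

$$a_k=c^k\cos k\delta,\qquad b_k=c^k\sin k\delta,\qquad Y_k(x)=(a_kx,\ b_k\hat Sx).$$

Thus $Y_0(x)=(x,0,0)$.

Let $1\le k\le m$. In the plane, $(a_k,b_k)$ is the orthogonal projection of $(a_{k-1},b_{k-1})$ onto the line at angle $k\delta$. Hence

$$\gamma_k:=a_k(a_{k-1}-a_k)=b_k(b_k-b_{k-1}).\tag{3.1}$$

This number is positive because $0<a_k<a_{k-1}$. By (3.1) and (2.2), for $x,y\in K$,

$$\langle Y_{k-1}(x)-Y_k(x),\,Y_k(y)-Y_k(x)\rangle=\gamma_k\big(\langle x,y-x\rangle-\langle\hat Sx,\hat Sy-\hat Sx\rangle\big)\le0.$$

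Let $C_k$ be the closed convex hull of $Y_k(K)$. By Lemma 2.1, $P_{C_k}Y_{k-1}(x)=Y_k(x)$.

For $m<k\le N$, let $C_k=E_{\pi-k\delta}$. By (2.1), the projection of $Y_m(x)$ onto $C_{m+1}$ has parameter $c^m(\alpha x+\beta Sx)$. Each of the remaining $N-m-1$ projections multiplies the parameter by $c$. The final point lies in $E_0=H$ and has parameter

$$c^{N-1}(\alpha x+\beta Sx)=Tx.$$

(ii) Suppose that such a product exists. Let $u_k$ be the difference of the images of $x$ and $0$ after $k$ factors. Then $u_0=x$ and $u_N=-qx$, so no $u_k$ vanishes. By (1.1), $\|u_k\|^2\le\langle u_k,u_{k-1}\rangle$. Thus the angle $\theta_k$ between $u_{k-1}$ and $u_k$ lies in $[0,\pi/2)$, and $\|u_k\|\le\|u_{k-1}\|\cos\theta_k$.

The triangle inequality for angles gives $\sum\theta_k\ge\pi$. Since $\log\cos$ is concave and decreasing on $[0,\pi/2)$,

$$q\le\prod_k\cos\theta_k\le\cos^N(\pi/N),$$

a contradiction. $\square$

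Since

$$\cos^N(\pi/N)\ge\Big(1-\frac{\pi^2}{2N^2}\Big)^N\ge1-\frac{\pi^2}{2N},\tag{3.2}$$

part (i) applies to every $q$-contraction on a bounded set once $N>\pi^2/(2(1-q))$.

For finite sets, half-spaces are enough.

**Theorem 3.2.** *Let $K\subset\mathbb R^n$ be finite and let $T:K\to\mathbb R^m$ be a contraction.*

(i) *Some product of projections onto half-spaces of $\mathbb R^n\oplus\mathbb R^m\oplus\mathbb R$ maps $(x,0,0)$ to $(0,Tx,0)$ for every $x\in K$.*

(ii) *If $n=m$, some such product maps $(x,0,0)$ to $(Tx,0,0)$ for every $x\in K$.*

*Proof.* The projection onto a hyperplane is the product of the projections onto its two sides. In finite dimensions, the projection onto a proper subspace is a product of projections onto hyperplanes with mutually orthogonal normals. So we may also use projections onto subspaces.

(i) Choose $\tau\in(\pi/4,\pi/2)$ such that $S=T/\sin\tau$ is a contraction. With $\hat S$ as in Lemma 2.3, put

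$$Y_x(t)=(x\cos t,\ \hat Sx\sin t).$$

For $x\ne y$ and $0<t<\pi/2$, (2.2) gives

$$\langle Y_x'(t),Y_y(t)-Y_x(t)\rangle=\sin t\cos t\,\big(\langle\hat Sx,\hat Sy-\hat Sx\rangle-\langle x,y-x\rangle\big)>0.\tag{3.3}$$

Let $0<\sigma<\pi/4$. By Lemma 2.4, some product $W_1$ of projections onto half-spaces maps $Y_x(\sigma)$ to $Y_x(\pi/4)$ for every $x$. Put $e_x=W_1Y_x(0)-Y_x(\pi/4)$. Since $W_1$ is nonexpansive,

$$\|e_x\|\le\|Y_x(0)-Y_x(\sigma)\|\to0\qquad(\sigma\to0).$$

The left side of (3.3) is bounded away from zero on $[\pi/4,\tau]$. Hence, for small $\sigma$, the curves

$$Z_x(t)=Y_x(t)+\frac{\tau-t}{\tau-\pi/4}\,e_x\qquad(\pi/4\le t\le\tau)$$

also satisfy the hypothesis of Lemma 2.4. We obtain a product $W_2$ with

$$W_2W_1(x,0,0)=W_2Z_x(\pi/4)=Z_x(\tau)=(x\cos\tau,\ Tx,\ h(x)\sin\tau).$$

It remains to project onto $\{0\}\oplus\mathbb R^m\oplus\{0\}$.

(ii) Choose $\ell\ge2$ so large that $T/\cos^\ell(\pi/(2\ell))$ is a contraction, and apply (i) to this mapping. The resulting points lie in $E_{\pi/2}$. Now project successively onto $E_{\pi/2-k\pi/(2\ell)}$ for $k=1,\dots,\ell$. $\square$

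**Corollary 3.3.** *Let $K\subset H$, let $T:K\to H$ be nonexpansive and let $\varepsilon>0$. In each of the following cases, some product $W$ of projections onto half-spaces of $E$ satisfies $\sup_{x\in K}\|Wx-Tx\|\le\varepsilon$:*

(i) *$H=\mathbb R^d$, $K$ is bounded and $E=\mathbb R^{2d+1}$;*

(ii) *$H$ is infinite dimensional, $K$ is compact and $E=H$.*

*Proof.* Take a finite $\varepsilon/3$-net $X\subset K$, and choose $q\in(0,1)$ with $(1-q)\|Tx\|\le\varepsilon/3$ on $X$. Theorem 3.2(ii) gives $W$ with $W=qT$ on $X$. In case (ii), we apply it to a subspace of finite dimension $d$ containing $X\cup T(X)$, inside a subspace of dimension $2d+1$. The half-spaces extend to $H$ by their defining inequalities. Since $W$ and $T$ are nonexpansive, the estimate follows. $\square$

We now prove that the dimension cannot be lowered. The obstruction persists when arbitrary affine nonexpansive mappings are inserted between the projections.

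**Theorem 3.4.** *Let $d\ge2$. There are a finite set $X\subset\mathbb R^d$, a nonexpansive mapping $T:X\to\mathbb R^d$ and $\varepsilon>0$ such that*

$$\max_{x\in X}\|Wx-Tx\|\ge\varepsilon$$

*in each of the following cases:*

(i) *$d\le D\le2d-1$, and $W$ is a product of firmly nonexpansive mappings and affine nonexpansive mappings of $\mathbb R^D$;*

(ii) *$D=2d$, and $W$ is a product of metric projections and affine nonexpansive mappings of $\mathbb R^D$.*

*Proof.* For $g=(p,u)\in\mathcal G$, put $x_g=p+u$ and $Tx_g=p-u$. Then

$$\begin{aligned}\|x_g-x_{g'}\|^2&=\|g-g'\|^2+2\omega(g,g'),\\ \|Tx_g-Tx_{g'}\|^2&=\|g-g'\|^2-2\omega(g,g').\end{aligned}\tag{3.4}$$

By (2.3), the points $x_g$ are distinct, and $T$ is nonexpansive on $X=\{x_g:g\in\mathcal G\}$. For $Y:\mathcal G\to\mathbb R^D$, define

$$\eta(Y)=\sum_{\{g,g'\}\text{ tight}}\Big|\,\|g-g'\|^2-\|Y(g)-Y(g')\|^2\Big|,$$

$$\kappa(Y)=\frac{\|Y(a)-Y(b)\|^2-\|a-b\|^2}{2\omega(a,b)}.$$

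If $\eta(Y)=0$, then Lemma 2.5 applies, and

$$\|Up+Vu\|^2=\|p\|^2+\|u\|^2+2\kappa\langle p,u\rangle.$$

It follows that $\kappa=\kappa(Y)$. We record the consequence:

$(*)$ If $\eta(Y)=0$ and $|\kappa(Y)|<1$, then $Y$ is the restriction of an injective affine mapping $\mathbb R^{2d}\to\mathbb R^D$.

Suppose that no $\varepsilon$ works. Then, for one fixed $D$, there is a sequence of products $W$ of the stated kind that converges to $T$ on $X$. All limits below are taken along this sequence, whose index we suppress.

By polar decomposition, an affine nonexpansive mapping is a symmetric matrix $R$ with $0\le R\le I$, followed by an affine isometry. Such an $R$ is firmly nonexpansive. We split every affine factor in this way.

Let $Y_j(g)$ be the image of $x_g$ after $j$ factors, $0\le j\le r$. Write $\eta_j=\eta(Y_j)$ and $\kappa_j=\kappa(Y_j)$. No factor increases a distance, so (3.4) gives

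$$0=\eta_0\le\dots\le\eta_r\to0,\qquad1=\kappa_0\ge\dots\ge\kappa_r\to-1.$$

Moreover, $\eta_j-\eta_{j-1}$ is the total decrease of the squared distances of tight pairs at step $j$.

*Step 1: each factor changes $\kappa$ only slightly.* An isometry does not change $\kappa$. Suppose that the $j$th factor is firmly nonexpansive, and put $f=Y_{j-1}-Y_j$. By (1.1), $\|f(g)-f(g')\|^2\le\eta_r$ for every tight pair. Using $\{a,o\}$ and $\{o,b\}$, we get $\|f(a)-f(b)\|\le2\sqrt{\eta_r}$. All distances $\|Y_j(a)-Y_j(b)\|$ are at most $\|x_a-x_b\|$. Hence

$$\kappa_{j-1}-\kappa_j\le c_0\sqrt{\eta_r},$$

where $c_0$ depends only on $\mathcal G$. Therefore $\mathcal J=\{j:|\kappa_j|\le1/2\}$ is eventually a nonempty interval of integers, and

$$\sum_{j\in\mathcal J}(\kappa_{j-1}-\kappa_j)\ge1-c_0\sqrt{\eta_r}.\tag{3.5}$$

*Step 2: the intermediate configurations.* Choose any $j\in\mathcal J$ for each product. The configurations $Y_j-Y_j(o)$ are bounded, and every cluster point $Y$ satisfies $\eta(Y)=0$ and $|\kappa(Y)|\le1/2$. By $(*)$, $D\ge2d$. This excludes case (i).

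Now let $D=2d$. Every such cluster point extends to an affine bijection of $\mathbb R^{2d}$. By (2.4), $Y(a)$ and $Y(b)$ are interior to $\operatorname{conv}Y(\mathcal G)$. This property is stable under small perturbations of $Y$, because a point $z$ is interior exactly when

$$\min_{\|w\|=1}\ \max_{g\in\mathcal G}\ \langle w,Y(g)-z\rangle>0.$$

Since the choice of $j$ was arbitrary, we eventually have

$$Y_j(a),Y_j(b)\in\operatorname{int}\operatorname{conv}Y_j(\mathcal G)\qquad\text{for all }j\in\mathcal J.\tag{3.6}$$

*Step 3: the factors indexed by $\mathcal J$ make too little progress.* Let $j\in\mathcal J$. If the $j$th factor is $P_C$, then $\operatorname{conv}Y_j(\mathcal G)\subset C$. By (3.6), $Y_j(a)$ and $Y_j(b)$ are interior to $C$. A point whose projection is interior to $C$ equals its projection. So neither point was moved, and $\kappa_{j-1}=\kappa_j$.

If the $j$th factor is a matrix $R$ as above, put $\Lambda=(I-R^2)^{1/2}$. The squared distance of a pair $\{g,g'\}$ then decreases by $\|\Lambda Y_{j-1}(g)-\Lambda Y_{j-1}(g')\|^2$. Hence

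$$\begin{aligned}2\omega(a,b)(\kappa_{j-1}-\kappa_j)&\le2\|\Lambda Y_{j-1}(a)-\Lambda Y_{j-1}(o)\|^2+2\|\Lambda Y_{j-1}(o)-\Lambda Y_{j-1}(b)\|^2\\&\le2(\eta_j-\eta_{j-1}).\end{aligned}$$

Since $\omega(a,b)>1$, the sum in (3.5) is at most $\eta_r$. As $\eta_r\to0$, this is a contradiction. $\square$

**Theorem 3.5.** *Let $D\ge d\ge2$. The following are equivalent:*

(a) *$D\ge2d+1$;*

(b) *every contraction from a bounded subset of $\mathbb R^d$ into $\mathbb R^d$ is the restriction of a product of metric projections of $\mathbb R^D$;*

(c) *every nonexpansive mapping from a bounded subset of $\mathbb R^d$ into $\mathbb R^d$ is a uniform limit, on that subset, of products of projections onto half-spaces of $\mathbb R^D$.*

*If arbitrary firmly nonexpansive factors are allowed, then each of* (b) *and* (c) *is equivalent to $D\ge2d$.*

*Proof.* Theorem 3.1, (3.2) and Corollary 3.3 show that (a) implies (b) and (c). When $D>2d+1$, replace each set $C$ by $C\times\mathbb R^{D-2d-1}$.

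For firmly nonexpansive factors and $D\ge2d$, repeat the proof of Theorem 3.1(i) with $Y_k(x)=(a_kx,b_kSx)$, omitting the last coordinate. Put $u_k=Y_k(x)-Y_k(y)$. By (3.1),

$$\langle u_{k-1}-u_k,u_k\rangle=\gamma_k\big(\|x-y\|^2-\|Sx-Sy\|^2\big)\ge0.$$

So $Y_{k-1}(x)\mapsto Y_k(x)$ is well defined and firmly nonexpansive. It extends to $\mathbb R^D$ by Lemma 2.2. This gives (b), and (c) follows by approximating $T$ by $qT$ with $q\uparrow1$.

All the necessity statements follow from Theorem 3.4. For (c) use its mapping $T$, and for (b) use $qT$ with $q<1$ close to $1$. $\square$

**Remark 3.6.** Neither strict contractivity nor boundedness can simply be dropped from the exact factorization.

(i) By (1.1), a product of firmly nonexpansive mappings that preserves $\|x-y\|$ also preserves $x-y$. So an isometry other than a translation is never such a product.

(ii) For $z\in C$, the sets $(C-z)/t$ decrease to the recession cone of $C$ as $t\to\infty$. Hence $P_C(tx)/t$ converges for every $x$. By nonexpansiveness, so does $W(tx)/t$ for every product $W$ of projections. For $0<q<1$, the $q$-contraction $x\mapsto\frac q2\,x\sin\log(1+|x|)$ of $\mathbb R$ lacks this property.

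## 4. Applications

We first return to the hierarchy of [14]. Regularization makes each step in Theorem 1.1 a contraction, so Theorem 3.1 applies to it.

**Theorem 4.1.** *Let $K\subset H_1$ be bounded and let $E=H_1\oplus H_1\oplus\mathbb R$.*

(i) *Let $\Gamma_n$ be as in Theorem 1.1, and put $k_n=\sum_{i=1}^n\big(1+\lfloor\pi^2/(2\rho\beta_i)\rfloor\big)$. There is one sequence of closed convex sets $D_k\subset E$ such that*

$$\Gamma_n\cdots\Gamma_1x=P_{D_{k_n}}\cdots P_{D_1}x\qquad(x\in K,\ n\ge1).$$

(ii) *Every $q$-contraction $T:K\to H_1$ with $q<1/8$ is the restriction of an operator*

$$P_{C_1}\big(I-\rho A^*(I-P_Q)A\big)P_{C_2}$$

*associated with a possibly inconsistent problem* ($\mathbf{GSFP_{CQ}}$) *in $E$, where $Q=\{0\}$ and $0<\rho<2/(\|A\|^2+2)$.*

*Proof.* (i) Apply Theorem 3.1 and (3.2) to $\Gamma_n$ on the bounded set $\Gamma_{n-1}\cdots\Gamma_1(K)$, and concatenate the factorizations.

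(ii) Since $\cos^3(\pi/3)=1/8$, Theorem 3.1 gives $T=P_{C_1}P_VP_{C_2}$ on $K$, with $V=E_{\pi/3}$. Put $A=2(I-P_V)$, $Q=\{0\}$ and $\rho=1/4$. The middle factor then equals $P_V$, and $\rho<1/3=2/(\|A\|^2+2)$. $\square$

Next we consider the bottom of the hierarchy, namely (**CLIP**) with one scalar equation. Even there, the limit of the unregularized algorithm can be a prescribed contraction of the starting point, up to a fixed translation.

**Theorem 4.2.** *Let $K\subset H$ be bounded and let $T:K\to H$ be a contraction. Let $E=H\oplus H\oplus\mathbb R^3$, and let $A:E\to\mathbb R$ be the last coordinate. There are a closed convex set $C\subset E$ and $\bar z\in E$ such that, for every $x\in K$, the CQ iteration*

$$z_0=x+\bar z,\qquad z_k=P_C(z_{k-1}-A^*Az_{k-1})$$

*converges strongly to $Tx$, and $Tx\in C\cap A^{-1}(0)$.*

*Proof.* Write $T=P_{C_N}\cdots P_{C_1}$ on $K$ as in Theorem 3.1. Let $Y_k(x)\in H\oplus H\oplus\mathbb R$ be the image of $x$ after $k$ factors, and put $Y_{N+1}=Y_N$. Define distinct integers by

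$$s_{N+1}=0,\qquad s_N=1,\qquad s_{k-1}=s_k+2s_k^3\quad(1\le k\le N).$$

For $L>0$, let $Z_j(y)=(Y_j(y),Ls_j,Ls_j^2)$. Let $C$ be the closed convex hull of all $Z_j(y)$ with $y\in K$ and $1\le j\le N+1$. Put $\bar z=(0,Ls_0,0)$.

Fix $1\le k\le N$, and put $w=(Y_{k-1}(x),Ls_{k-1},0)$. Direct calculation gives

$$\begin{aligned}\langle w-Z_k(x),Z_j(y)-Z_k(x)\rangle={}&\langle Y_{k-1}(x)-Y_k(x),Y_j(y)-Y_k(x)\rangle\\&-L^2s_k^2(s_j-s_k)^2.\end{aligned}$$

For $j=k$, this is nonpositive by Lemma 2.1. For $j\ne k$, the first term is bounded uniformly in $x,y,j,k$, and $s_k^2(s_j-s_k)^2\ge1$. So it is nonpositive in all cases once $L$ is large. Thus $P_Cw=Z_k(x)$, and by induction $z_k=Z_k(x)$ for $1\le k\le N$.

The set $C$ lies in the half-space $\{(y,s,t):t\ge s\}$. For $0\le s\le L$, the projection of $(Y_N(x),s,0)$ onto this half-space is $(Y_N(x),s/2,s/2)$. This point lies on the segment from $Z_{N+1}(x)$ to $Z_N(x)$, so it is also the projection onto $C$. Therefore

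$$z_{N+i}=(Y_N(x),2^{-i}L,2^{-i}L)\to Z_{N+1}(x)=Tx.\qquad\square$$

Finally, let $\sigma$ denote the coordinatewise positive part (ReLU), which is the projection onto the nonnegative orthant. A *normalized ReLU network of width $w$* is a mapping

$$A_r\circ\sigma\circ A_{r-1}\circ\cdots\circ\sigma\circ A_0:\mathbb R^n\to\mathbb R^m,$$

where each $A_j$ is affine, its linear part has spectral norm at most $1$, and all intermediate spaces have dimension at most $w$. Such a network is nonexpansive for the Euclidean norms. Anil, Lucas and Grosse [2] showed that these networks cannot represent even $|x|$ exactly. Without the norm constraint, width $n+m$ suffices to approximate continuous mappings on compact sets, by Hanin and Sellke [10].

**Theorem 4.3.** *Every nonexpansive mapping from a bounded set $K\subset\mathbb R^n$ into $\mathbb R^m$ is a uniform limit on $K$ of normalized ReLU networks of width $n+m+1$. If $n=m\ge2$, no smaller width has this property.*

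*Proof.* As in Corollary 3.3, it suffices to interpolate a contraction on a finite set. Theorem 3.2(i) does this by projections onto half-spaces of $\mathbb R^{n+m+1}$.

Consider one such projection and the finite set on which it acts. Choose an affine isometry $\Psi$ that maps the half-space onto $\{z:z_1\ge0\}$ and the finite set into $\{z:z_j\ge0\text{ for all }j\ge2\}$. On that set, the projection equals $\Psi^{-1}\sigma\Psi$. Merge adjacent isometries, and absorb the initial embedding and the final coordinate projection into $A_0$ and $A_r$. This gives the required network.

Now let $n=m=d\ge2$. After padding with zeros, a network of width at most $2d$ is the restriction of a product of affine nonexpansive mappings and metric projections of $\mathbb R^{2d}$. By Theorem 3.4(ii), such networks cannot approximate the mapping $T$ of that theorem. $\square$

**Remark 4.4.** (i) Since $P_C=2\operatorname{prox}_{d_C^2/2}-I$, where $d_C$ is the distance to $C$, a projection onto a half-space is a reflected proximal map. Theorem 3.2 therefore gives factorizations of the form proposed in [12, Section 5.3.3], with one neuron per factor and a lifted dimension independent of the accuracy. We give no bound on the number of these factors.

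(ii) We do not decide the endpoint $q=\cos^N(\pi/N)$ in Theorem 3.1(i). We also do not determine the optimal dimension for $d=1$ or the optimal width for $n\ne m$.
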